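\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A four-fifths law for Orlicz-space regularization of optimal transport with random data}
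\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far regularization moves the solution of a large discrete transport problem with independent exponential or uniform costs and uniformly random marginals. For every nonlinear Young's function with the $\Delta_2$-property, and also for the entropy, the $\ell^1$-error of the plan has exact order $\gamma^{4/5}$ in the regularization parameter. The excess cost has order $\gamma^2$ and the mass outside the optimal support has order $\gamma^{6/5}$. These two-sided bounds are uniform in the size $N$ and hold down to $\gamma\approx N^{-5/4}$, which we show to be the threshold at which a Young's function regularizes exactly. Behind them is a growth law for the linear program itself: the cheapest plan at distance $\delta$ from the optimum has excess cost of order $\delta^{5/2}$.
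\end{abstract}

\section{Introduction}

Let $c\in\RR^{N\times N}$ be a cost matrix and let $\mu,\nu\in\RR^N$ be non-negative vectors with equal sums. A plan is a non-negative matrix with row sums $\mu$ and column sums $\nu$, and the optimal transport problem asks for a plan $\pi_0$ that minimizes $\scp{c}{\pi}$. Fast algorithms usually solve
\begin{equation}\tag{P}\label{eq:P}
  \min_{\pi\text{ plan}}\ \scp{c}{\pi}+\gamma\sum_{ij}\Phi(\pi_{ij})
\end{equation}
instead, with $\gamma>0$ and a convex function $\Phi$. Lorenz and Mahler~\cite{LM} proposed Young's functions as a common framework for the entropy $\Phi(t)=t\log t$ and the quadratic penalty $\Phi(t)=t^2/2$ of~\cite{BSR,LMM}, and gave four cheap algorithms for the latter. Anyone who uses them has to decide how small $\gamma$ must be for a solution $\pi_\gamma$ of \eqref{eq:P} to be close to $\pi_0$, and whether a clever choice of $\Phi$ helps.

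For fixed data and $\gamma\to0$, quadratic regularization is eventually exact~\cite{MM} and entropic regularization converges exponentially fast~\cite{CSM}. The explicit versions of these results, due to Gonz\'alez-Sanz and Nutz~\cite{GN} and Weed~\cite{Weed}, involve cost differences between vertices of the transport polytope, which become tiny as $N$ grows. Comparing objective values bounds the excess cost linearly in $\gamma$ but does not locate the plan. For continuous marginals and quadratic cost, sharp rates for the optimal value are known, and they depend on $\Phi$ and on the dimension~\cite{EN,CGN}.

We answer both questions for typical large matrices. For the random data of Definition~\ref{def:model} and $N^{-5/4}\ll\gamma\ll1$ we prove that, in probability,
\[
  \frac{\norm{\pi_\gamma-\pi_0}_1}{N}\asymp\gamma^{4/5},\qquad
  \frac{\scp{c}{\pi_\gamma-\pi_0}}{N}\asymp\gamma^{2},\qquad
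  \frac1N\sum_{(\pi_0)_{ij}=0}(\pi_\gamma)_{ij}\asymp\gamma^{6/5}.
\]
The exponents do not depend on $\Phi$. We also prove that the least excess cost at distance $\delta$ from $\pi_0$ has order $\delta^{5/2}$. Aldous and Percus~\cite{AP} proposed to classify optimization problems by this last exponent. They found $2$ for minimum spanning trees (see~\cite{ABL} for a proof) and, by a mean-field computation and simulations, $3$ for minimum matching, the analogue of transport with all masses equal. Transport with random masses belongs to neither class. We are not aware of an earlier prediction of the exponents $4/5$, $6/5$, $5/4$ or $5/2$.

Our starting point has precedents. Conditioning on an optimal basis is classical~\cite{DFM}. For the assignment problem, Mordant~\cite{Mordant} changed variables to the dual potentials and found exponential gaps and a Ferrers structure; see also~\cite{ATSP}. Proposition~\ref{prop:law} below adapts that computation to random marginals.

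Section~\ref{sec:setting} fixes the setting and studies the tree that supports $\pi_0$. The main theorems are stated and proved in Section~\ref{sec:error}. Section~\ref{sec:quad} specializes them to quadratic regularization and adds a sparsity bound.

\section{Young's Functions \& Random Data}\label{sec:setting}

\begin{assumption}\label{ass:Phi}
The function $\Phi:[0,\infty)\to\RR$ is continuous, convex and not linear, $\Phi(0)=0$, and its right derivative $\varphi$ satisfies
\[
  \int_0^\infty(1+t)\,|\varphi(t)|^6e^{-t}\,dt<\infty .
\]
\end{assumption}

\begin{example}
A Young's function with the $\Delta_2$-property near infinity has a non-negative derivative of polynomial growth, so it qualifies unless it is linear. This covers $t^p/p$ for all $p>1$. The entropy $t\log t$ qualifies as well.
\end{example}

\begin{definition}[Random data]\label{def:model}
The entries $c_{ij}$ are exponential with mean $N$. The marginals are $\mu=S\bar\mu$ and $\nu=S\bar\nu$, where $\bar\mu,\bar\nu$ are uniformly distributed probability vectors and $S$ has the Gamma distribution with shape $2N-1$ and scale $1$. The $c_{ij}$, $\bar\mu$, $\bar\nu$ and $S$ are independent.
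\end{definition}

The factors $N$ and $S\approx2N$ make the relevant costs and masses of order one. Uniform costs are treated in Proposition~\ref{prop:uniform} and marginals of mass one in Corollary~\ref{cor:quad}.

Throughout, $\eta\in(0,1)$ is a tolerated failure probability. The letters $K,K_0,K',\dots$ stand for constants $\geq1$ that depend only on $\eta$ and $\Phi$, and $K$ may change from line to line. As $\eta$ is arbitrary, it is enough in each proof to bound the failure probability by a fixed multiple of $\eta$. We write $X$ for an exponential variable with mean $1$.

\subsection{Distribution of the Optimal Plan}

We view rows and columns as the vertex set $V$ of a complete bipartite graph, and entries as edges. A directed path \emph{raises} the edges that it traverses from a row to a column and \emph{lowers} the others. To \emph{push} mass $t$ along it means to add $t$ to the raised entries and to subtract $t$ from the lowered ones. Pushing along a closed path preserves the marginals.

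Almost surely, no nontrivial partial sums of $\mu$ and $\nu$ agree and no alternating sum of $c$ over a cycle vanishes. By linear programming, $\pi_0$ is then unique and its support is a spanning tree $T$. Write $x_e=(\pi_0)_e$ for $e\in T$. There are $a,b\in\RR^N$, unique up to a common shift, such that the reduced costs
\[
  z_{ij}:=c_{ij}-a_i+b_j
\]
vanish on $T$. Among all spanning trees, $T$ is characterized by $x_e>0$ for $e\in T$ and $z_e>0$ for $e\notin T$. Every plan satisfies
\begin{equation}\label{eq:reduced}
  \scp{c}{\pi-\pi_0}=\sum_{e\notin T}z_e\pi_e .
\end{equation}

The graph $F:=\{(i,j):a_i>b_j\}$ contains $T$. We write $u\sim v$ for adjacency and $d_v$ for degrees in $F$. Rank the rows from $1$ to $N$ by increasing $a_i$ and the columns by decreasing $b_j$; ties have probability zero. On each side the neighborhoods increase with the rank, that is, $F$ is a Ferrers graph. Since $F$ is connected, the row $i^*$ and the column $j^*$ of rank $N$ have degree $N$.

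The following count is due to Ehrenborg and van Willigenburg~\cite{EW}. We need a bijective proof, which follows the idea of E\u{g}ecio\u{g}lu and Remmel~\cite{ER}.

\begin{lemma}\label{lem:bij}
The spanning trees of $F$ are in bijection with the maps $f$ that assign a neighbor $f(v)\sim v$ to each $v\in V\setminus\{i^*,j^*\}$. The path from $i^*$ to $j^*$ in the tree, called the spine, consists of these two vertices and the vertices on cycles of $f$. For every other vertex $v$, the next vertex towards the spine is $f(v)$. In particular, $F$ has $N^{-2}\prod_vd_v$ spanning trees.
\end{lemma}
\begin{proof}
Take the row of highest rank from each cycle of $f$, and list these rows as $i_1,\dots,i_q$ by decreasing rank. Then
\[
  i^*,\ f(i_1),f^2(i_1),\dots,i_1,\ f(i_2),\dots,i_2,\ \dots,\ f(i_q),\dots,i_q,\ j^*
\]
is a path in $F$, because a neighbor of $i_{k+1}$ is also one of $i_k$. Adding the edges $\{v,f(v)\}$ of the remaining vertices gives a spanning tree. To invert this, cut the interior of the spine after its row of highest rank and repeat with the part that follows. Each segment starts with a column that is adjacent to a row of the segment, hence to its last row. So the segment can be closed to a cycle.
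\end{proof}

\begin{proposition}\label{prop:law}
\begin{enumerate}
\item Given $(a,b)$, the tree $T$ is a uniform spanning tree of $F$.
\item Given $(a,b,T)$, the variables $x_e$, $e\in T$, and $z_e$, $e\notin T$, are independent. Each $x_e$ is distributed as $X$, and each $z_{ij}-(b_j-a_i)_+$ is exponential with mean $N$.
\item The row or column $v$ of rank $k$ satisfies $\EE[1/d_v]\leq2/k$.
\end{enumerate}
\end{proposition}
\begin{proof}
In the coordinates $\mu_1,\dots,\mu_N,\nu_1,\dots,\nu_{N-1}$ the marginals have a density proportional to $e^{-S}$, and $S=\sum_ex_e$. For a fixed spanning tree, the linear maps $x\mapsto(\mu,\nu)$ and $(a,b)\mapsto(a_i-b_j)_{ij\in T}$, the latter with one coordinate set to zero, have determinant $\pm1$. This is seen by removing leaves one at a time. For $ij\notin T$, the conditions $c_{ij}>0$ and $z_{ij}>0$ mean that $E_{ij}:=c_{ij}-(a_i-b_j)_+=z_{ij}-(b_j-a_i)_+$ is positive. Hence the density of $(T,a,b,x,E)$ on $\{x,E>0\}$ is proportional to
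\[
  \mathbf 1_{\{T\subset F\}}\,
  \exp\Big(-\frac1N\sum_{ij}(a_i-b_j)_+\Big)\prod_{e\in T}e^{-x_e}\prod_{e\notin T}e^{-E_e/N}.
\]
This proves the first two claims.

Sorting the $2N$ numbers $a_i,b_j$ increasingly gives a word in the letters $a,b$ that starts with $b$ and ends with $a$. For $p<2N$, let $A_p$ count the letters $a$ after position $p$ and $B_p$ the letters $b$ up to position $p$. The $p$-th gap appears in $\sum(a_i-b_j)_+$ with coefficient $A_pB_p$. Given the order and $T$, it is therefore exponential with mean $N/(A_pB_p)$. By Lemma~\ref{lem:bij}, the probability of a word is proportional to $\prod_vd_v\big/\prod_pA_pB_p$. A row at position $p$ has degree $B_p$ and a column has degree $A_p$, so this quotient equals $N/((N-1)!\,N!)$ for every word. Thus the $2N-2$ inner letters are in uniformly random order.

Realize this order by independent uniform points in $[0,1]$. For $1<k<N$, the row of rank $k$ then has degree $1+\mathrm{Bin}(N-1,U)$, where $U$ has the $\mathrm{Beta}(k,N-k)$ distribution. Hence $\EE[1/d_v]\leq\EE[1/(NU)]\leq1/(k-1)\leq2/k$. The cases $k=1$ and $k=N$ are clear, and columns are symmetric to rows.
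\end{proof}

\subsection{Geometry of the Optimal Tree}

Root $T$ at $j^*$ and let $\dist$ be the distance in $T$. The height of a vertex is its largest distance to a descendant. For real $\ell\geq1$, let $H_\ell$ be the set of edges that join a vertex of height at least $\ell$ to its parent. A path in $T$ first ascends and then descends, so
\begin{equation}\label{eq:offskel}
  \text{every path in $T$ has at most $2\lceil\ell\rceil\leq4\ell$ edges outside $H_\ell$.}
\end{equation}
The first two bounds below are counterparts of classical estimates for critical branching processes.

\begin{lemma}\label{lem:tree}
There is $K_0$ such that for $N\geq K_0$ and $1\leq\ell\leq\sqrt N$ the following hold with probability at least $1-\eta$.
\begin{enumerate}
\item $|H_\ell|\leq K_0N/\ell$.
\item $\displaystyle\sum_{u\neq v}\Big(1+\frac{\ell}{\dist(u,v)}\Big)e^{-\dist(u,v)/(16\ell)}\leq K_0N\ell^2$, where the sum is over ordered pairs.
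\item There is a set $T'\subset T$ of at least $N/K_0$ vertex-disjoint edges such that no edge of $T$ joins two of them, and every row of $T'$ is adjacent in $F$ to every column of $T'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Lambda=4/\eta$. By Proposition~\ref{prop:law}, with probability at least $1-\eta$ we have $\sum_v\operatorname{rank}(v)/d_v\leq\Lambda N$. We condition on $(a,b)$ with this property. Call a vertex high if its rank exceeds $N/2$, and low otherwise. Since degrees increase with the rank,
\begin{equation}\label{eq:deg}
  d_v\geq\frac N{8\Lambda}\ \text{ if $v$ is high},\qquad
  d_u\geq\frac N2\ \text{ if $u$ has a low neighbor.}
\end{equation}
In particular, $F$ has $|F|\geq N^2/(16\Lambda)$ edges. The symmetric matrix $P_{uv}=\mathbf 1_{\{u\sim v\}}/\sqrt{d_ud_v}$ is similar to the transition matrix of the random walk on $F$, so it has norm $1$. Splitting the rows into low and high ones gives
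\[
  \tr P^2=2\sum_{ij\in F}\frac1{d_id_j}\leq2+16\Lambda .
\]
Let $f(v)$, $v\in V$, be independent uniform neighbors. We build $T$ from $f$ by Lemma~\ref{lem:bij}, ignoring $f(i^*)$ and $f(j^*)$.

\emph{Proof of 1.} Let $Y_t$ be the set of last vertices of sequences of distinct vertices $v_0,\dots,v_t$ with $f(v_k)=v_{k+1}$, and let $y_t=\EE|Y_t|$. Say that $w\in Y_t$ collides if $f(w)=f(w')$ for some other $w'\in Y_t$. As $Y_{t+1}\subset f(Y_t)$, the difference $|Y_t|-|Y_{t+1}|$ is at least half the number of colliding vertices.

Let $Y_{t+1}^w\subset Y_{t+1}$ come from the sequences with $w\notin\{v_0,\dots,v_t\}$. Neither this set nor the event $\{w\in Y_t\}$ depends on $f(w)$, and $w\in Y_t$ collides if $f(w)\in Y^w_{t+1}$. Therefore
\[
  y_t-y_{t+1}\geq\frac1{2N}\,\EE\sum_{w\in Y_t}\big|\{v\in Y_{t+1}^w:v\sim w\}\big|.
\]
For each $v\in Y_{t+1}$ choose $w_v\in Y_t$ with $f(w_v)=v$, and keep only these terms of the sum. If $v,v'\in Y_{t+1}$ lie on the same side, then $v'\sim w_v$ or $v\sim w_{v'}$, because neighborhoods are nested. So at least $|Y_{t+1}|^2/4$ ordered pairs satisfy $v'\sim w_v$. Moreover, $Y_{t+1}\setminus Y_{t+1}^w\subset\{f(w),\dots,f^{t+1}(w)\}$. With Jensen's inequality we get
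\[
  y_t-y_{t+1}\geq\frac1{2N}\Big(\frac{y_{t+1}^2}4-(t+1)y_{t+1}\Big).
\]
Let $n=\lceil\ell\rceil$. If $y_n\geq8n$, then $y_t\geq y_{t+1}+y_{t+1}^2/(16N)$ for all $t<n$. This gives $1/y_{t+1}-1/y_t\geq1/(16N+y_{t+1})\geq1/(18N)$. In any case,
\[
  y_n\leq\max\{8n,18N/n\}\leq18N/\ell .
\]
A vertex of height at least $n$ belongs to $Y_n\cup\{i^*,j^*\}$ or lies on a cycle of $f$ of length at most $n$. The expected number of vertices on such cycles is at most $\sum_{k=2}^n\tr P^k\leq n\tr P^2$. Hence $\EE|H_\ell|\leq KN/\ell$, and Markov's inequality applies.

\emph{Proof of 2.} Consider a path in $F$ with $n$ edges and vertex set $Q$, and let $P'$ be the restriction of $P$ to $V\setminus Q$. By the matrix-tree theorem, the path is contained in $\det(I-P')\prod_{v\notin Q}d_v$ spanning trees. The spectrum of $P'$ is symmetric about $0$ and lies in $[-1,1]$. If $\sigma$ is the largest eigenvalue, then $\det(I-P')\leq1-\sigma^2\leq2(1-\sigma)$. The test vector $(\sqrt{d_v})_{v\notin Q}$ shows that $\sigma\geq1-(n+1)N/|F|$. So $\det(I-P')\leq32\Lambda(n+1)/N$, which also holds if $Q=V$. By Lemma~\ref{lem:bij}, the path lies in $T$ with probability at most $32\Lambda N(n+1)\prod_{v\in Q}d_v^{-1}$.

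Let $w_v=d_v^{-1/2}$. For $n\geq2$, the sum of $\prod_kd_{v_k}^{-1}$ over all walks $v_0,\dots,v_n$ is
\[
  \scp{w}{P^nw}\leq\norm{Pw}_2^2=\sum_v\frac1{d_v}\Big(\sum_{u\sim v}\frac1{d_u}\Big)^2 .
\]
By \eqref{eq:deg}, each low row contributes at most $4/N$. Two columns $j,j'$ have $\min\{d_j,d_{j'}\}$ common neighbors, so the high rows together contribute at most
\[
  \frac{8\Lambda}N\sum_{j,j'}\frac1{\max\{d_j,d_{j'}\}}
  \leq\frac{16\Lambda}N\sum_j\frac{\operatorname{rank}(j)}{d_j}\leq16\Lambda^2 .
\]
The same bounds hold for columns. Thus the expected number of pairs at distance $n$ in $T$ is at most $KNn$, and this is also true for $n=1$. Summing over $n$ and using Markov's inequality proves the claim.

\emph{Proof of 3.} Let $I$ be the set of high rows and $J$ the set of their common neighbors, so that $|J|\geq N/(8\Lambda)$. Each $j\in J$ lies in $f(I)$ with probability at least $1-e^{-1/2}>1/3$. Changing one value of $f$ changes $|f(I)\cap J|$ by at most $1$, so its variance is at most $N$ by the Efron--Stein inequality. For large $N$ we thus find, with probability at least $1-\eta$, at least $N/(30\Lambda)$ vertex-disjoint edges $(i,f(i))$ in $I\times J$. Such an edge belongs to $T$ if $i$ is not on the spine. By \eqref{eq:offskel} and the first claim for $\ell=\sqrt N$,
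\begin{equation}\label{eq:diam}
  \operatorname{diam}T\leq K\sqrt N\quad\text{with probability at least }1-\eta,
\end{equation}
so $N/K$ of these edges belong to $T$. Contract them, two-color the resulting tree, and keep those of the more frequent color.
\end{proof}

\section{Error of Regularized Solutions}\label{sec:error}

For a plan $\pi$, define its distance, excess cost, misplaced mass and gain by
\begin{align*}
  \cD&=\frac1N\norm{\pi-\pi_0}_1, & \cC&=\frac1N\scp c{\pi-\pi_0},\\
  \cM&=\frac1N\sum_{e\notin T}\pi_e, & \cG&=\frac1N\sum_e\big(\Phi((\pi_0)_e)-\Phi(\pi_e)\big),
\end{align*}
where norms are taken entrywise. The solutions of \eqref{eq:P} are the maximizers of $\gamma\cG-\cC$. Assumption~\ref{ass:Phi} is in force from now on.

\begin{theorem}[Four-fifths law]\label{thm:main}
For every $\eta$ there is $K$ such that, whenever $KN^{-5/4}\leq\gamma_0\leq1/K$, the following holds with probability at least $1-\eta$. For all $\gamma\in[\gamma_0,2\gamma_0]$, every solution of \eqref{eq:P} satisfies
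\[
  \frac1K\leq\frac{\cD}{\gamma^{4/5}}\leq K,\qquad
  \frac1K\leq\frac{\cC}{\gamma^{2}}\leq K,\qquad
  \frac1K\leq\frac{\cM}{\gamma^{6/5}}\leq K .
\]
\end{theorem}

\begin{theorem}[Exact regularization]\label{thm:exact}
Suppose that $\varphi(0)>-\infty$, as is the case for Young's functions. For every $\eta$ there is $K$ such that for $N\geq K$, with probability at least $1-\eta$, the plan $\pi_0$ is the only solution of \eqref{eq:P} for all $\gamma\leq N^{-5/4}/K$ and is not a solution for any $\gamma\geq KN^{-5/4}$.
\end{theorem}

\begin{theorem}[Near-optimal plans]\label{thm:growth}
For every $\eta$ there is $K$ such that, whenever $K/N\leq\delta\leq1/K$, with probability at least $1-\eta$,
\[
  \delta^{5/2}/K\leq\min\{\cC(\pi):\pi\text{ plan},\ \cD(\pi)\geq\delta\}\leq K\delta^{5/2}.
\]
\end{theorem}

\begin{remark}
Since $(\gamma^{4/5})^{5/2}=\gamma^2$, a regularized solution is, up to a constant, as far from $\pi_0$ as any plan of the same cost can be.

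The exponents can be guessed as follows. Cut $T$ into pieces with about $\ell^2$ vertices and diameter $\ell$. The cheapest new edge leaving a piece has reduced cost $\ell^{-2}$. A path through a piece can carry mass $1/\ell$ before an entry becomes negative. Along the path, the regularizer changes at a rate given by an alternating sum of $\ell$ independent terms, which has size $\sqrt\ell$. The balance $\gamma\sqrt\ell=\ell^{-2}$ gives $\ell=\gamma^{-2/5}$, and then $\cD\approx\ell^{-2}$, $\cM\approx\ell^{-3}$ and $\cC\approx\ell^{-5}$.
\end{remark}

The proofs have three steps.
\begin{enumerate}
\item For each scale $\ell$, establish inequalities between $\cD,\cC,\cM,\cG$ that hold for all plans at once.
\item For each scale $\ell$, construct a plan that realizes the picture above.
\item Combine these results at several scales proportional to $\gamma^{-2/5}$.
\end{enumerate}

\subsection{Inequalities for All Plans}

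We write $h=\pi-\pi_0=h^+-h^-$ and assume $N\geq K_0$. Suppose that each $e\in T$ carries a reward $p_e^+$ for being raised and a reward $p_e^-$ for being lowered, both functions of $(T,e,x_e)$. For a column $j$ and a row $i$, let $W(j,i)$ be the total reward of the path in $T$ from $j$ to $i$.

\begin{lemma}\label{lem:cycles}
There is $K$ with the following property. Let $1\leq\ell\leq\sqrt N$ and $\omega\in\RR$, and suppose that
\begin{equation}\label{eq:mgf}
  \EE\big[e^{2W(j,i)}\,\big|\,a,b,T\big]\leq e^{2-\dist(i,j)/(8\ell)}\quad\text{for all }i,j .
\end{equation}
Then, with probability at least $1-\eta$, every plan satisfies
\[
  \sum_{e\in T}\big(p_e^+h_e^++p_e^-h_e^-\big)\leq\omega N\cM+Ke^{-\omega}\ell^2N\cC+\frac K\ell .
\]
\end{lemma}
\begin{proof}
Condition on $(a,b,T)$ for which the second claim of Lemma~\ref{lem:tree} holds, and put $\lambda=2eK_0e^{-\omega}\ell^2$.

Direct the edges with $h_e>0$ from row to column and those with $h_e<0$ from column to row. Since $h$ has zero marginals, $|h|$ is a circulation. It is therefore a sum of distinct directed simple cycles $\Gamma$ with weights $\theta_\Gamma>0$. Edges outside $T$ can only be raised, and each cycle contains one. So $\Gamma$ consists of $k\geq1$ disjoint paths in $T$, from a column $j_q$ to a row $i_q$, linked by edges $(i_q,j_{q+1})\notin T$, where $j_{k+1}=j_1$. Fix one such labeling for each cycle of this form and put
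\[
  \sigma(\Gamma)=\sum_{q=1}^k\big(W(j_q,i_q)-\omega-\lambda z_{i_qj_{q+1}}\big).
\]
Let $\kappa(j,i)$ be the least $x_e$ among the lowered edges of the path from $j$ to $i$. As $h_e^-\leq x_e$, we have $\theta_\Gamma\leq\kappa(j_1,i_1)$. By \eqref{eq:reduced},
\[
  \sum_{e\in T}\big(p_e^+h_e^++p_e^-h_e^-\big)-\omega N\cM-\lambda N\cC
  =\sum_\Gamma\theta_\Gamma\sigma(\Gamma)\leq Z:=\sum_\Gamma\kappa(j_1,i_1)e^{\sigma(\Gamma)} .
\]
The last sum runs over all simple cycles of the above form, so $Z$ does not depend on $\pi$.

The paths and linking edges of one cycle are independent by Proposition~\ref{prop:law}. Each $z_e$ has a density bounded by $1/N$, so
\[
  \EE e^{-\omega-\lambda z_e}\leq\frac{e^{-\omega}}{\lambda N}=\frac1{2eK_0N\ell^2}.
\]
The variable $\kappa(j,i)$ is exponential with rate $(\dist(i,j)+1)/2$, and its $L^2$-norm is at most $3/\dist(i,j)$. The Cauchy--Schwarz inequality, \eqref{eq:mgf} and Lemma~\ref{lem:tree} give
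\[
  \sum_{j,i}\EE e^{W(j,i)}\leq eK_0N\ell^2,\qquad
  \sum_{j,i}\EE\big[\kappa(j,i)e^{W(j,i)}\big]\leq\frac3\ell\,eK_0N\ell^2 .
\]
Factor the expectation for each cycle, and then extend the sum to all sequences $(j_1,i_1,\dots,j_k,i_k)$. This yields $\EE Z\leq\frac3\ell\sum_{k\geq1}2^{-k}=3/\ell$, and Markov's inequality finishes the proof.
\end{proof}

The first application uses the fact that long paths contain small entries.

\begin{proposition}\label{prop:dist}
There is $K$ such that for $1\leq\ell\leq\sqrt N$ and $\omega\in\RR$, with probability at least $1-\eta$, every plan satisfies
\begin{align}
  \ell^2\cD&\leq(16\omega+1)\,\ell^3\cM+K\big(e^{-\omega}\ell^5\cC+1\big),\label{eq:omega}\\
  \ell^2\cD+\ell^3\cM&\leq K\big(\ell^5\cC+1\big).\label{eq:dist}
\end{align}
\end{proposition}
\begin{proof}
Let $H'=\{e\in H_\ell:x_e\leq1/\ell\}$ and choose
\[
  p_e^+=\frac1{16\ell},\qquad p_e^-=\frac1{16\ell}-\mathbf 1_{\{e\in H'\}} .
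\]
We have $\EE\exp(-2\cdot\mathbf 1_{\{X\leq1/\ell\}})=1-(1-e^{-2})(1-e^{-1/\ell})\leq e^{-1/(2\ell)}$. By \eqref{eq:offskel}, a path of length $n$ from a column to a row lowers at least $n/2-4\ell$ edges of $H_\ell$. The left side of \eqref{eq:mgf} is thus at most $\exp(\frac n{8\ell}-\frac n{4\ell}+2)$, as required. Lemma~\ref{lem:cycles} and $h_e^-\leq x_e$ give
\[
  \frac{N(\cD-\cM)}{16\ell}\leq\sum_{e\in H'}x_e+\omega N\cM+Ke^{-\omega}\ell^2N\cC+\frac K\ell .
\]
Given $T$, the sum over $H'$ has mean at most $|H_\ell|/\ell^2$. By Lemma~\ref{lem:tree}, it is at most $KN/\ell^3$ with probability at least $1-2\eta$. Multiplying by $16\ell^3/N$ and using $1\leq\ell^2\leq N$ proves \eqref{eq:omega}. The case $\omega=-1$ implies \eqref{eq:dist}.
\end{proof}

The second application uses cancellation in the regularizer.

\begin{proposition}\label{prop:gain}
There is $K$ such that for every $\varepsilon>0$ there is $\ell_0$ with the following property. If $\ell_0\leq\ell\leq\sqrt N/\ell_0$, then with probability at least $1-\eta$ every plan satisfies
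\begin{equation}\label{eq:gain}
  \ell^{5/2}\cG\leq K\big(\ell^2\cD+\ell^3\cM+\ell^5\cC\big)+\varepsilon .
\end{equation}
\end{proposition}
\begin{proof}
Let $g$ be $\varphi$ with its values truncated to $[-\sqrt\ell,\sqrt\ell]$. Put $\bar g=\EE g(X)$ and $v=\EE\varphi(X)^2$, and choose
\[
  p_e^\pm=\mp\frac{g(x_e)-\bar g}{4\sqrt\ell}-\frac{v+1}\ell .
\]
Since $e^y\leq1+y+y^2$ for $|y|\leq1$, we get $\EE e^{2p_e^\pm}\leq e^{-2/\ell}$, and \eqref{eq:mgf} holds. Apply Lemma~\ref{lem:cycles} with $\omega=0$ and multiply by $4\ell^3/N$. Using $\sum_{e\in T}h_e=-N\cM$ and $|\bar g|\leq\sqrt\ell$, we obtain
\begin{equation}\label{eq:lin}
  -\frac{\ell^{5/2}}N\sum_{e\in T}g(x_e)h_e\leq K\Big(\ell^2\cD+\ell^3\cM+\ell^5\cC+\frac{\ell^2}N\Big).
\end{equation}

It remains to compare $\cG$ with this linear expression. Let
\[
  \psi(u)=\int_0^\infty(-u-\varphi(s))_+\,ds .
\]
For $u\geq|\varphi(1)|$ the integrand vanishes on $[1,\infty)$, so Assumption~\ref{ass:Phi} implies $\psi(u)=o(u^{-5})$ as $u\to\infty$. It also implies $\EE[X(\varphi(X)-u)_+]=o(u^{-5})$. For $x>0$ and $t\geq0$, monotonicity of $\varphi$ gives
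\[
  \Phi(x)-\Phi(t)+g(x)(t-x)=\int_x^t\big(g(x)-\varphi(s)\big)\,ds
  \leq\psi(\sqrt\ell)+x\big(\varphi(x)-\sqrt\ell\big)_+=:R(x),
\]
where the first term covers $t>x$ and the second covers $t<x$. For $e\notin T$ we use $-\Phi(\pi_e)\leq u_e\pi_e+\psi(u_e)$ with $u_e=\sqrt\ell+\ell^{5/2}z_e$. Summing over all edges and recalling \eqref{eq:reduced},
\[
  \ell^{5/2}\cG\leq-\frac{\ell^{5/2}}N\sum_{e\in T}g(x_e)h_e+\ell^3\cM+\ell^5\cC
  +\frac{\ell^{5/2}}N\Big(\sum_{e\in T}R(x_e)+\sum_{e\notin T}\psi(u_e)\Big).
\]
The last term is non-negative and does not depend on $\pi$. Its mean is at most $2\ell^{5/2}\EE R(X)+\int_{\sqrt\ell}^\infty\psi(u)\,du$, which tends to $0$ as $\ell\to\infty$. For large $\ell_0$, Markov's inequality and \eqref{eq:lin} prove the claim.
\end{proof}

\subsection{Construction of a Competitor}

We use a standard way to split a tree.

\begin{lemma}\label{lem:split}
Let $q\geq1$ be an integer. A tree with at least $q$ marked edges is the union of two subtrees with exactly one common vertex, the first of which has at least $q$ and fewer than $2q$ marked edges.
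\end{lemma}
\begin{proof}
Root the tree and take a deepest vertex with at least $q$ marked edges below it. Each downward branch at this vertex has at most $q$ marked edges. Collect branches until $q$ is reached.
\end{proof}

\begin{proposition}\label{prop:construct}
There are $K$ and $\ell_0$ such that for $\ell_0\leq\ell\leq\sqrt N/\ell_0$, with probability at least $1-\eta$, some plan satisfies
\[
  \ell^2\cD\geq1/K,\qquad\ell^{5/2}\cG\geq1/K,\qquad\ell^5\cC\leq K .
\]
\end{proposition}
\begin{proof}
Put $m=\lceil4K_0^2\ell^2\rceil$ and $r=\lceil7K_0\sqrt m\,\rceil$, so that $r\leq K\ell$. We take $\ell_0$ so large that $\ell\geq2$, $r\leq\sqrt N$ and $N\geq K_0$, and we will enlarge it below. Condition on $(a,b,T)$ for which Lemma~\ref{lem:tree} holds at the scales $\ell$ and $r$.

\emph{Step 1: cutting the tree.} There are at most $2K_0N\ell^2$ ordered pairs of distinct vertices at distance at most $3\ell$. Mark those edges of $T'$ whose row has fewer than $m$ other vertices within distance $3\ell$. Then at least $N/(2K_0)$ edges are marked. For any vertex $o$, at most $m$ marked edges have an endpoint within distance $\ell$ of $o$, because their rows are within distance $2\ell+2\leq3\ell$ of each other.

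Choose a residue modulo $r$ that occurs least often among the depths of the non-root vertices of height at least $r$. Call the root and all vertices of height at least $r$ with that residue anchors. There are at most $1+|H_r|/r\leq2K_0N/r^2$ anchors. Assign each edge to the first anchor on the path from its upper endpoint to the root. Among the ancestors of a vertex at distances $r,\dots,2r-1$ there is an anchor, unless the root comes earlier. So the edges assigned to one anchor form a subtree of diameter at most $4r$.

From each such subtree, split off pieces by Lemma~\ref{lem:split} with $q=6m$ for as long as possible. In total, at most $6m\cdot2K_0N/r^2\leq N/(4K_0)$ marked edges are left over. We obtain $k_0\geq N/(48K_0m)$ edge-disjoint pieces. Split each piece once more, with $q=2m$, into two halves meeting at a vertex $o$. Each half has at least $2m$ marked edges, and we select $m$ of them whose endpoints are farther than $\ell$ from $o$. The columns of the selected edges in the first half are the \emph{entrances} of the piece. The rows of the selected edges in the second half are its \emph{exits}.

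\emph{Step 2: revealing the masses.} Let $t=1/\ell$. Call a directed path in $T$ profitable if pushing $t$ along it leaves all entries non-negative and decreases $\sum_e\Phi(x_e)$ by at least $t\sqrt\ell$. We claim that a path of length $n\in[\ell,4r]$ is profitable with probability at least some $p=p(\eta,\Phi)>0$.

Non-negativity has probability at least $e^{-4r/\ell}$. Given this event, $x_e-t$ is distributed as $X$ on the lowered edges, by lack of memory. The decrease is then $t$ times an alternating sum of $n$ independent copies of
\[
  \xi=\frac{\Phi(X+t)-\Phi(X)}t=\frac1t\int_0^t\varphi(X+s)\,ds .
\]
Jensen's inequality gives $\EE|\xi|^6\leq e\,\EE|\varphi(X)|^6$, and $\xi\to\varphi(X)$ as $t\to0$. So the variance of $\xi$ tends to the variance $\sigma^2$ of $\varphi(X)$, which is positive because $\Phi$ is not linear. For large $\ell$, the alternating sum has a mean of modulus at most $\sqrt\ell$ and a variance of at least $\ell\sigma^2/2$. By the Berry--Esseen theorem, it exceeds $\sqrt\ell$ with probability at least $\PP(\mathcal N\geq2\sqrt2/\sigma)-K/\sqrt\ell$, where $\mathcal N$ is standard normal. This proves the claim.

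Call an entrance good if its path to $o$ is profitable, and an exit good if the path from $o$ to it is profitable. Call a piece good if it has at least $m':=\lceil pm/2\rceil$ good entrances and at least $m'$ good exits. A variable in $[0,1]$ with mean at least $p$ is at least $p/2$ with probability at least $p/2$. All halves are edge-disjoint, so the pieces are good independently, each with probability at least $p^2/4$. By Chebyshev's inequality and for large $\ell_0$, the number $k$ of good pieces satisfies
\[
  k\geq p^2k_0/8\geq N/(K\ell^2)
\]
with probability at least $1-\eta$. In the good piece number $\alpha$, fix a set $J_\alpha$ of $m'$ good entrances and a set $I_\alpha$ of $m'$ good exits.

\emph{Step 3: revealing the reduced costs.} Entrances and exits come from different edges of $T'$. By the properties of $T'$, the blocks $I_\alpha\times J_\beta$ are disjoint subsets of $F\setminus T$. By Proposition~\ref{prop:law}, the minima $Z_{\alpha\beta}$ of $z$ over these blocks are independent exponentials with mean $N/m'^2$. For a $k\times k$ matrix of independent exponentials with mean $1$, the cheapest assignment has expected cost $\sum_{q\leq k}q^{-2}<2$, see~\cite{LW,NPS}. So with probability at least $1-\eta$ there is a permutation $\tau$ with
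\[
  \sum_\alpha Z_{\alpha\tau(\alpha)}\leq\frac{2N}{\eta m'^2}\leq\frac{KN}{\ell^4}.
\]
Let $Z_{\alpha\tau(\alpha)}$ be attained at $(i_\alpha,j_{\tau(\alpha)})$. These edges and the paths from $j_\alpha$ through $o$ to $i_\alpha$ form edge-disjoint closed paths. Pushing $t$ along all of them turns $\pi_0$ into a plan with $N\cC\leq KN\ell^{-5}$ and $N\cD\geq2k$. Since $\Phi(t)\leq t\Phi(1)$, it also satisfies $N\cG\geq k\big(2t\sqrt\ell-t\Phi(1)\big)\geq k/\sqrt\ell$ for large $\ell$.
\end{proof}

\subsection{Proofs of the Main Results}

In the first two proofs, $K$ is a fixed constant that is valid in Propositions~\ref{prop:dist}, \ref{prop:gain} and~\ref{prop:construct}.

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
For $\ell^2=2K/\delta$, inequality \eqref{eq:dist} shows that $\cD\geq\delta$ implies $\cC\geq\ell^{-5}$. For $\ell^2=1/(K\delta)$, Proposition~\ref{prop:construct} with $\Phi(t)=t^2/2$ provides a plan with $\cD\geq\delta$ and $\cC\leq K\ell^{-5}$. Both scales are admissible if $K'/N\leq\delta\leq1/K'$ with $K'$ large.
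\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell=\gamma_0^{-2/5}$ and write $D=\ell^2\cD$, $M=\ell^3\cM$, $C=\ell^5\cC$ and $G=\ell^{5/2}\cG$. The solutions of \eqref{eq:P} maximize $(\gamma/\gamma_0)G-C$. We apply the three propositions a fixed number of times, at scales $s\ell$ and with parameters $\varepsilon,\omega$, where $s,\varepsilon,\omega$ depend only on $K$. These scales are admissible if $\ell$ and $\sqrt N/\ell$ are large, that is, if $K'N^{-5/4}\leq\gamma_0\leq1/K'$. None of the events involved depends on $\gamma\in[\gamma_0,2\gamma_0]$.

Proposition~\ref{prop:construct} with $s^{5/2}=2K^2$ gives a plan with $G\geq1/(2K^3)$ and $C\leq1/(4K^3)$. Every solution therefore satisfies
\begin{equation}\label{eq:opt}
  2G\geq C+\frac1{4K^3}.
\end{equation}

\emph{Upper bounds.} Inequalities \eqref{eq:dist} and \eqref{eq:gain} with $\varepsilon=1$ give $s^{5/2}G\leq2K^2(s^5C+1)$. For $s^{5/2}=1/(8K^2)$ this reads $G\leq C/4+16K^4$. With \eqref{eq:opt} we get $C\leq64K^4$. By \eqref{eq:dist} with $s=1$, each of $C,D,M$ is at most $U:=65K^5$.

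\emph{Lower bound for $D$.} For $s\leq1$, inequalities \eqref{eq:opt} and \eqref{eq:gain} yield
\[
  \frac1{8K^3}\leq G\leq Ks^{-1/2}D+2KUs^{1/2}+\varepsilon s^{-5/2}.
\]
Choose first $s$ and then $\varepsilon$ so small that the last two terms add up to at most $1/(16K^3)$. Then $D\geq D_0:=s^{1/2}/(16K^4)$.

\emph{Lower bounds for $C$ and $M$.} Now take $s^2=2K/D_0$, so that $s^2D\geq2K$. Inequality \eqref{eq:dist} gives $C\geq s^{-5}$. Choose $\omega>0$ with $e^{-\omega}s^5U\leq1/2$. Then \eqref{eq:omega} gives $(16\omega+1)s^3M\geq K/2$.

So $D$, $C$ and $M$ lie between positive constants. Since $\ell^{-2}=\gamma_0^{4/5}$, $\ell^{-5}=\gamma_0^2$ and $\ell^{-3}=\gamma_0^{6/5}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Theorem~\ref{thm:main}, $\pi_0$ is not a solution for $\gamma=KN^{-5/4}$ if $N$ is large. Hence some plan has $\gamma\cG>\cC\geq0$, and this remains true for all larger $\gamma$.

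For $e=(i,j)\notin T$, let $\Delta_e$ be the sum of $\varphi(x_{e'})$ over the lowered edges $e'$ of the path in $T$ from $j$ to $i$, minus the same sum over the raised edges, minus $\varphi(0)$. Every plan $\pi$ arises from $\pi_0$ by pushing $\pi_e$ around the cycle that $e$ closes in $T$, for all $e\notin T$. By convexity and \eqref{eq:reduced},
\[
  N(\cC-\gamma\cG)\geq\sum_{e\notin T}(z_e-\gamma\Delta_e)\pi_e .
\]
Condition on $(a,b,T)$ satisfying \eqref{eq:diam}. Up to a constant, $\Delta_e$ is an alternating sum of at most $K\sqrt N$ independent copies of $\varphi(X)$, so $\EE|\Delta_e|\leq KN^{1/4}$. The variable $z_e$ is independent of $\Delta_e$ and has a density bounded by $1/N$. Thus the probability that $z_e\leq\gamma_1|\Delta_e|$ for some $e$ is at most $K\gamma_1N^{5/4}$. Take $\gamma_1=\eta N^{-5/4}/K$. Outside this event, $\cC-\gamma\cG>0$ for all $\pi\neq\pi_0$ and all $\gamma\leq\gamma_1$.
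\end{proof}

\subsection{Other Cost Distributions}

\begin{proposition}\label{prop:uniform}
Let the $c_{ij}/N$ be independent with a bounded density $\rho$ on $[0,\infty)$ such that, for some $L$,
\[
  \bar\rho(t):=\int_t^\infty\rho(s)\,ds\leq\rho(t)\leq1+Lt\quad\text{for all }t\geq0 .
\]
Then Theorems~\ref{thm:main}--\ref{thm:growth} hold with constants that also depend on $\rho$. In particular, they hold for the uniform distribution on $[0,1]$.
\end{proposition}
\begin{proof}
Let $c(T)=\sum_{e\in T}c_e$. We first show that, for exponential costs and with probability at least $1-\eta$,
\begin{equation}\label{eq:tight}
  c(T)\leq KN,\qquad\max_{ij}(a_i-b_j)\leq K\sqrt N .
\end{equation}
Use $A_p,B_p$ from the proof of Proposition~\ref{prop:law} and put $n_p=\min\{A_p,B_p\}$. If $A_p<N/2$, then a high row and all its neighbors lie below the $p$-th gap. So \eqref{eq:deg} gives $\max\{A_p,B_p\}\geq N/K$. Given the order and $T$, the $p$-th gap thus has mean at most $K/n_p$. By Lemma~\ref{lem:tree} with $\ell=1$, the squared degrees in $T$ add up to at most $KN$. By Cauchy--Schwarz, at most $\sqrt{KNn_p}$ edges of $T$ cross the gap. Finally,
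\[
  \EE\sum_pn_p^{-1/2}\leq2\sum_{k\leq N}k^{-1/2}+\EE\sum_vd_v^{-1/2}\leq K\sqrt N .
\]
Each $c_e$, $e\in T$, is the sum of the gaps that $e$ crosses, so Markov's inequality gives \eqref{eq:tight}. It follows that $\scp c{\pi_0}/N$ is bounded in probability.

The assumption implies $\bar\rho(t)\leq e^{-t}$. The new costs are therefore stochastically smaller than the exponential ones, and $\scp c{\pi_0}/N$ is bounded in probability for them too. The change of variables in Proposition~\ref{prop:law} still shows that, given $(a,b,T)$, the $x_e$ are independent copies of $X$. Hence
\[
  \PP\big(\scp c{\pi_0}\leq\varepsilon\,c(T)\big)
  \leq\PP\Big(\sum_{e\in T}c_e\mathbf 1_{\{x_e\leq2\varepsilon\}}\geq\tfrac12c(T)\Big)\leq4\varepsilon ,
\]
and $c(T)/N$ is bounded in probability in the new model.

Put $t_{ij}=(a_i-b_j)_+/N$. The new law of $(a,b,T)$ has the density
\[
  \prod_{e\in T}\rho(t_e)e^{t_e}\prod_{e\notin T}\bar\rho(t_e)e^{t_e}\leq e^{(L+1)c(T)/N}
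\]
with respect to the old one. Events about $(a,b,T)$ of sufficiently small probability in the old model thus have small probability in the new one, uniformly in $N$. So Lemma~\ref{lem:tree}, \eqref{eq:diam} and \eqref{eq:tight} carry over.

Given $(a,b,T,x)$, the costs outside $T$ are independent and conditioned to exceed $Nt_e$. By \eqref{eq:tight}, for large $N$ each $z_e$ has a density bounded by $2\sup\rho/N$. Since $\rho\geq\bar\rho$, each $z_e$ with $e\in F\setminus T$ is stochastically smaller than an exponential variable with mean $N$. The preceding proofs use nothing else about the costs.
\end{proof}

\section{Consequences for Quadratic Regularization}\label{sec:quad}

We turn to the problem solved by the four algorithms of~\cite{LM}, in its usual normalization.

\begin{corollary}\label{cor:quad}
Let $\bar\mu,\bar\nu$ be independent uniformly distributed probability vectors. Let $\bar c$ be independent of them, with independent entries that are all uniform on $[0,1]$ or all exponential with mean $1$. Let $\bar\pi_\gamma$ minimize $\scp{\bar c}\pi+\frac\gamma2\norm\pi_2^2$ among the plans for $\bar\mu,\bar\nu$. For every $\eta$ there is $K$ such that for $N\geq K$ each of the following holds with probability at least $1-\eta$.
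\begin{enumerate}
\item If $\gamma\leq N^{-5/4}/K$, then $\bar\pi_\gamma=\bar\pi_0$.
\item If $KN^{-5/4}\leq\gamma\leq1/K$, then $\gamma^{-4/5}\norm{\bar\pi_\gamma-\bar\pi_0}_1$ and $N\gamma^{-2}\scp{\bar c}{\bar\pi_\gamma-\bar\pi_0}$ lie in $[1/K,K]$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $S$ as in Definition~\ref{def:model} and $c=N\bar c$. Then $S\bar\pi_\gamma$ solves \eqref{eq:P} with $\Phi(t)=t^2/2$ and parameter $\gamma N/S$. This parameter lies in $[\gamma/3,2\gamma/3]$ with probability tending to $1$ as $N\to\infty$. Apply Theorems~\ref{thm:main} and~\ref{thm:exact} and Proposition~\ref{prop:uniform}.
\end{proof}

For small $\delta\gg1/N$, accuracy $\delta$ in the plan is thus reached at $\gamma\asymp\delta^{5/4}$, whatever the size of the problem. To compare accuracy with sparsity, we borrow the divergence formula for projections that is used in statistics to count degrees of freedom~\cite{MW}.

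\begin{proposition}\label{prop:sparse}
In the setting of Corollary~\ref{cor:quad}, let $k_\gamma$ be the dimension of the smallest face of the transport polytope that contains $\bar\pi_\gamma$. Then $\bar\pi_\gamma$ has at most $2N-1+k_\gamma$ nonzero entries, and $\EE k_\gamma\leq\gamma N$ for all $\gamma>0$.
\end{proposition}
\begin{proof}
The first claim holds because the marginal constraints have rank $2N-1$. The plan $\bar\pi_\gamma$ is the projection of $-\bar c/\gamma$ onto the polytope. This projection is piecewise affine, and almost everywhere its derivative is the orthogonal projector onto the directions of the face in question. Taking the trace gives
\[
  k_\gamma=-\gamma\sum_{ij}\frac{\partial(\bar\pi_\gamma)_{ij}}{\partial\bar c_{ij}} .
\]
As a function of $\bar c_{ij}$, the entry $(\bar\pi_\gamma)_{ij}$ is non-increasing with values in $[0,\bar\mu_i]$. The density of $\bar c_{ij}$ is at most $1$. Integrating in $\bar c_{ij}$ first, we obtain $\EE k_\gamma\leq\gamma\,\EE\sum_{ij}\bar\mu_i=\gamma N$.
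\end{proof}

\begin{remark}
For $N^{-5/4}\ll\gamma\ll N^{-1}$, the quadratically regularized solution is, with probability tending to one, a vertex of the transport polytope other than the optimal one. So a solution can be as sparse as $\bar\pi_0$ without being exact.
\end{remark}

\begin{remark}
The uniform distribution of the marginals enters through the independence of the masses $x_e$. We have not proved the same exponents for other distributions of the marginals, nor the existence of limiting constants.
\end{remark}

\end{document}
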